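\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\bx}{\bar{x}}
\newcommand{\one}{\mathbf{1}}

\title{Efficient Computation of Optimal Policies for Every Positional Criterion on Expected Rewards using Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algorithms for Markov Decision Problems (MDPs) are usually designed one optimality criterion at a time: discounted, average, Blackwell, lexicographic, and so on. These criteria share two features. They depend only on the sequence of expected rewards, and they are \emph{positional}: every finite MDP has a deterministic stationary policy that is optimal from all states at once.

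In this paper we show that these two features alone make planning tractable. We give a single deterministic algorithm whose input is a finite MDP with rational transition probabilities and rational $d$-dimensional rewards, together with an oracle that compares any two Markov reward chains under an unknown criterion with the two features. It returns an exactly optimal policy in time polynomial in the bit-size of the MDP. The criterion need not be linear, monotone, continuous or finitely describable. When $d$ is part of the input, both features are needed. If the optimal stationary policy may depend on the start state, a deterministic algorithm needs $2^{d-1}$ comparisons in the worst case. If the criterion may depend on the full law of the rewards, no polynomial-time algorithm exists unless $\mathrm{P}=\mathrm{NP}$.
\end{abstract}

\section{Introduction}

Markov Decision Problems (MDPs) are the standard model of an agent that acts repeatedly in a random environment~\cite{puterman}. An MDP is a tuple $(S,A,T,R)$ with $n$ states and finitely many actions at each state. Taking action $a$ at state $s$ earns the reward $R(s,a)$ and leads to state $s'$ with probability $T(s,a,s')$. We let rewards be vectors in $\Q^d$, so that they can record several objectives, or features whose worth is unknown. The usual model has $d=1$. A \emph{policy} $\pi$ assigns an action to each state.

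From a given start state, a policy produces a sequence of expected rewards. An \emph{optimality criterion} says which of two such sequences is better. The \textbf{discounted} criterion compares their generating functions at a point $\gamma<1$. The \textbf{average reward} criterion compares their long-run means. The \textbf{Blackwell} criterion~\cite{blackwell} compares the generating functions at all points just below $1$. Each of these criteria has a stationary optimal policy in every finite MDP, and each has its own optimality equations and algorithms.

Mukherjee and Kalyanakrishnan~\cite{mk} observed that for Blackwell optimality the criterion can be separated from the algorithm. They treat values as rational functions of the discount factor, and run existing planning algorithms on top of a routine that orders such functions near $1$. For general MDPs this gives a subexponential bound, independent of bit-size.

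Their approach suggests a broader question. Suppose that we are handed a routine that orders rational functions in \emph{some} way, and are told only that stationary optimal policies always exist for this ordering. Can we find one efficiently? In other words, does the existence of stationary optimal policies by itself explain why the classical criteria are tractable? We prove that it does.

\subsection{Contributions}
\begin{itemize}
\item We give one polynomial-time algorithm that finds an exactly optimal policy of a rational MDP under every positional criterion on sequences of expected rewards (Theorem~\ref{thm:main}). It accesses the criterion only by asking for comparisons between Markov reward chains of its own choosing. Consequently, for any such criterion whose comparisons take polynomial time, so does planning.

\item The algorithm reduces every such criterion to the discounted one. It runs for $d(2n-1)$ rounds, and each round solves one linear program and one ordinary discounted MDP. The number of rounds is independent of bit-size, although the work in a round is not.

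\item We show that the result fails for larger classes of criteria when $d$ is part of the input (Theorem~\ref{thm:limits}). It fails unconditionally if stationary optimal policies are promised only for one start state at a time. It fails unless $\mathrm{P}=\mathrm{NP}$ if the criterion may depend on the full law of the rewards.
\end{itemize}

Section~\ref{sec:criteria} states the results and describes the difficulties. Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:method} derives a linear ordering from the criterion and shows how to probe it. Section~\ref{sec:algo} presents and analyses the algorithm, and Section~\ref{sec:summary} concludes.

\section{Positional Criteria}\label{sec:criteria}

All MDPs in this paper are finite and have rational data. A \emph{chain} is an MDP with one action per state and a designated start state. The \emph{stream} of a chain is the generating function $\sum_{t\ge0}x^t\,\mathbb{E}[r^t]\in\Q(x)^d$, where $r^t$ is the reward at time $t$. Let $\cV$ be the set of all streams.

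\medskip\noindent
\textbf{Notation.} We write $x$ for the symbolic discount factor and put $\bx=1-x$. A policy $\pi$ has transition matrix $P^\pi$ and streams $V^\pi_s$, $s\in S$. For a state-action pair $e=(s,a)$, let $R_e=R(s,a)$, let $P_e$ be the row vector $T(s,a,\cdot)$, and let
\[
Q^\pi_e=Q^\pi(s,a)=R_e+xP_eV^\pi .
\]
If $X$ is indexed by pairs, $X_\pi$ denotes the vector $(X_{(s,\pi(s))})_{s\in S}$. Thus $V^\pi=(I-xP^\pi)^{-1}R_\pi$.

\medskip
The set $\cV$ is a vector space over $\Q$. Indeed, rewards can be scaled, and a convex combination of streams is produced by a new start state whose reward and transitions are the same combination of those of the old start states. If $f\in\cV$ and $c\in\Q^d$, then $c+xf\in\cV$ and $(f-f(0))/x\in\cV$. Eventually constant sequences are streams, so $p/\bx\in\cV$ for every $p\in\Q[x]^d$.

\subsection{Criteria and Main Results}

A \emph{plan} is an eventually constant sequence of policies, of which the $t$-th is used at time $t$. A plan $\sigma$ also has streams $V^\sigma_s\in\cV$, as one sees by adding a finite clock to the state.

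\begin{definition}
A \emph{criterion} is a reflexive and transitive relation $\succeq$ on $\cV$, with strict part $\succ$. A policy $\pi$ is \emph{optimal} if $V^\pi_s\succeq V^\sigma_s$ for every state $s$ and every plan $\sigma$. The criterion is \emph{positional} if every MDP with rewards in $\Q^d$ has an optimal policy.
\end{definition}

A \emph{comparison oracle} takes two chains, with streams $f$ and $g$, and reports in one step whether $f\succeq g$.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, given an MDP of bit-size $L$ with $n$ states and rewards in $\Q^d$, and a comparison oracle for a positional criterion, returns an optimal policy in time polynomial in $L$. Neither the algorithm nor the polynomial depends on the criterion. The algorithm has $d(2n-1)$ rounds, each of which solves one linear program and one discounted MDP with scalar rewards. Every chain given to the oracle has $O(n)$ states.
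\end{theorem}

Using only plans as competitors makes the hypothesis weaker, and costs nothing in the conclusion. Suppose that a criterion is defined on all bounded sequences, and that some policy is optimal against all randomised history-dependent behaviour. The output is at least as good as that policy from every state, so it is optimal in the same sense.

\begin{theorem}\label{thm:limits}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose we are promised only that in every MDP each state $s$ has a policy, possibly depending on $s$, that is optimal from $s$. Then any deterministic algorithm that finds such a policy for a given $s$ needs $2^{d-1}$ comparisons in the worst case, on an MDP with $d+2$ states.
\item[(b)] Suppose that positional criteria may depend on the law of the reward sequence, and not just on its expectations. Then, with $d$ part of the input, no polynomial-time algorithm with a comparison oracle finds optimal policies unless $\mathrm{P}=\mathrm{NP}$.
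\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:limits}. Part (b) follows from known results on Rabin games.
\end{proof}

\subsection{The Case for a General Algorithm}

Positional criteria form a large class, and most of them have no finite description.

\begin{example}[Priorities]\label{ex:lex}
Fix real vectors $w_1,\dots,w_j,w\in\mathbb{R}^d$ and real numbers $\gamma_1,\dots,\gamma_j\in(0,1)$. Compare streams lexicographically by $w_1\cdot f(\gamma_1),\dots,w_j\cdot f(\gamma_j)$, and break the remaining ties by the Blackwell ordering of $w\cdot f$. A plan attains the first optimum exactly when it almost surely uses actions that attain the maximum in the corresponding Bellman equation. Deleting the other actions and repeating shows that the criterion is positional.
\end{example}

\begin{example}[Trade-offs that vary with the horizon]
For $d=2$, compare streams by $f_1(x)+(1-x)^{\sqrt2}f_2(x)$ for $x$ just below $1$. For each fixed $x$ this is a discounted problem, and the difference of two such functions has constant sign near $1$. As there are finitely many policies, one of them is optimal for all $x$ near $1$.
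\end{example}

\begin{example}[Coarsenings]\label{ex:coarse}
If $\succeq$ is positional, then so is any criterion $\succeq'$ such that $f\succeq g$ implies $f\succeq' g$. This covers gain, bias and $N$-discount optimality~\cite{veinott}. It also covers an agent who cares only whether $w\cdot f(\gamma)$ reaches a private target.
\end{example}

Theorem~\ref{thm:main} handles all of these without being told which one it faces.

\subsection{Challenges in Computing Optimal Policies}

The obvious approach is to place the oracle inside policy iteration. This can fail outright. Under the gain criterion on a unichain MDP, $Q^\pi(s,a)$ and $V^\pi_s$ are always tied, so no improvement is ever detected. Even when improvements are visible, policy iteration can take exponentially many steps~\cite{fearnley}, and it is not polynomial on deterministic MDPs~\cite{zhongye}.

A second approach is to learn the criterion and then solve the MDP. But the parameters in Example~\ref{ex:lex} are real numbers, and an arbitrarily small error in $w_1$ or $\gamma_1$ can destroy a tie that a later objective was meant to break. Moreover, the oracle for the target in Example~\ref{ex:coarse} reports a tie between streams of very different values.

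\subsection{Key Idea}

The promise concerns every MDP, including ones that we build only for the proof. From such MDPs we deduce that a positional criterion conceals a \emph{linear} ordering of rational functions, which is preserved by multiplication by $x$ and by $1-x$. In this ordering each policy has a gap to optimality.

If the oracle cannot perceive the gap, then one greedy step gives an optimal policy. If it can, we are able to measure the MDP at the scale of the gap. At that scale the criterion resembles ordinary discounting, with a correction on recurrent states when the apparent discount factor is very close to $1$. Solving the resulting discounted MDP shrinks the gap by an exponentially large factor.

Shrinking alone would not give termination, since the ordering may contain infinitesimals. However, gaps are rational functions of bounded degree and bit-size. Their numerators must be linearly independent if they shrink this quickly, so there can be only a few rounds.

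\section{Literature Review}\label{sec:lit}

Blackwell~\cite{blackwell} and Veinott~\cite{veinott} showed that stationary optimal policies exist for the sensitive discount criteria. Hordijk, Dekker and Kallenberg~\cite{hdk} computed them by linear programming over an ordered field of rational functions, and Mukherjee and Kalyanakrishnan~\cite{mk} brought this ordering into dynamic programming. Blackwell optimal policies can be found in polynomial time by a sequence of linear programs~\cite{osv}, or by one discounted problem beyond a threshold discount factor~\cite{gcp,aggk}. All these methods rely on the known form of the criterion. We do not improve their running times for that criterion.

A second line of work asks which criteria are positional. Gimbert~\cite{gimbert} gave a sufficient condition for MDPs. Chatterjee, Doyen and Singh~\cite{cds} singled out discounted and mean payoffs within a class of weighted averages. Kozachinskiy~\cite{koz} proved that the continuous payoffs that are positional in MDPs are the multi-discounted ones. Jonsson~\cite{jonsson} studied preorders on expected reward sequences, as we do, and gave axioms for $0$-discount optimality. Shakerinava, Ravanbakhsh and Oberman~\cite{sro} derived lexicographic rewards from axioms that include independence. These results are structural, and each restricts the criterion in advance. Our Lemma~\ref{lem:order} follows the method of Gimbert and Zielonka~\cite{gz} and of~\cite{cds,koz}, in which small instances force algebraic properties on a positional criterion.

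Planning from comparisons has been studied when the form of the objective is known and the rewards are not. Examples are interactive value iteration~\cite{wz} and the search for near-optimal policies under unknown linear weights~\cite{shao}. Cola\c{c}o Carr et al.~\cite{carr} study a long-run criterion built from pairwise preferences, for which randomised stationary policies are optimal. We know of no earlier polynomial-time algorithm for stochastic MDPs that assumes only positionality of a criterion on expected rewards.

Several of our tools are borrowed. Lemma~\ref{lem:copy} is the preprocessing method of Frank and Tardos~\cite{ft}, adapted to an oracle that may hide small differences. Exact solution of a discounted MDP through a sequence of approximate solutions appears in the work of Graur, Sidford and Tu~\cite{gst}. The separate treatment of recurrent and transient states near discount factor $1$ is in the spirit of Post and Ye~\cite{py}. Our bound on the number of rounds is related to Goemans' lemma on geometrically decreasing integer combinations, as presented by Radzik~\cite{radzik}.

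\section{Method of Comparisons}\label{sec:method}

Fix a positional criterion $\succeq$. It is total, since for any $f,g\in\cV$ we can build a state with two actions that produce $f$ and $g$ and never return.

\subsection{A linear ordering of rational functions}

Let $s$ be a state of an MDP, let $h\in\cV$, and let $p\in(0,1)$ be rational. An \emph{observer} of $s$ is a new state with one action, which earns $h(0)$. It moves to $s$ with probability $p$, and otherwise to a separate chain with stream $(h-h(0))/((1-p)x)$. If a plan produces the stream $F$ after reaching $s$, then its stream from the observer is $h+pxF$.

\begin{definition}
For $v,w\in\cV$, write $v\ge w$ if $h+xv\succeq h+xw$ for every $h\in\cV$. Write $v>w$ if $v\ge w$ holds and $w\ge v$ does not.
\end{definition}

\begin{lemma}\label{lem:order}
The relation $\ge$ is a total preorder, compatible with addition and with multiplication by positive rationals. Moreover:
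\begin{enumerate}
\item[(a)] $v>0$ if and only if $h+xv\succ h$ for some $h\in\cV$;
\item[(b)] if $v\ge0$, then $xv\ge0$ and $\bx v\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\cD=\{v:v\ge0\}$ and $\cP=\{v:h+xv\succ h\text{ for some }h\}$. Clearly $v\ge w$ if and only if $v-w\in\cD$. By transitivity, $\cD$ is closed under addition. By totality, $v\notin\cD$ if and only if $-v\in\cP$. We claim that
\begin{equation}\label{eq:gadget}
v\in\cP,\quad t\in\Q_{>0}\quad\Longrightarrow\quad tv,\ xv,\ \bx v\in\cD .
\end{equation}
Choose $h_0$ with $h_0+xv\succ h_0$, let $h\in\cV$ be arbitrary, and put $c=t+2$. Build a state $s$ with two actions: \emph{wait} earns $0$ and stays at $s$, while \emph{go} produces the stream $cv$ and never returns. Add four observers with streams
\[
h_0+xF/c,\qquad h+txF/c,\qquad h+x^2F/c,\qquad h-x^2v+xF/c,
\]
where $F$ is the stream after reaching $s$. The third is an observer of an extra state that earns $0$ and moves to $s$.

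The first observer forces an optimal policy to go. Comparing it with waiting forever, from the second and third observers, gives $h+txv\succeq h$ and $h+x^2v\succeq h$. Comparing it with waiting once and then going, from the fourth observer, gives $h+x\bx v\succeq h$. This proves~\eqref{eq:gadget}.

In particular $\cP\subseteq\cD$. Hence $\cD\cup-\cD=\cV$ and $\cP=\cD\setminus-\cD$, which gives totality and (a). Let $v\in\cD$ and let $j$ be a positive integer. If $v/j\notin\cD$, then $-v/j\in\cD$, and so $v/j=v+(j-1)(-v/j)\in\cD$, a contradiction. Thus $\cD$ is closed under positive rational multiples.

For $v>0$, part (b) is~\eqref{eq:gadget}. It remains to treat $v$ with $0\le v\le0$, and it suffices to show $0\le xv\le0$. If this fails, we may assume $w=xv>0$, after replacing $v$ by $-v$ if needed. Then $w-2v>0$, so~\eqref{eq:gadget} gives $xw-2w\ge0$. It also gives $w-xw\ge0$. Adding these yields $-w\ge0$, a contradiction.
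\end{proof}

Let $\cR$ be the ring of functions in $\Q(x)$ with no pole in $[0,1]$, and let $\cW=\bx^{-1}\cR^d$. Streams have bounded coefficients, so $\cV\subseteq\cW$. We write $|v|$ for the larger of $v$ and $-v$ under $\ge$.

\begin{lemma}\label{lem:mult}
The relation $\ge$ extends to a total preorder on $\cW$ that is compatible with addition and positive rational multiples and satisfies Lemma~\ref{lem:order}(b). If $\varphi\in\cR$ and $c_1,c_2\in\Q$ satisfy $c_1<\varphi<c_2$ on $[0,1]$, then $c_1v\le\varphi v\le c_2v$ for every $v\ge0$. In particular, if $|\varphi|<c$ on $[0,1]$, then $|\varphi v|\le c|v|$ for every $v\in\cW$.
\end{lemma}
\begin{proof}
Call a function \emph{positive} if it is positive on $[0,1]$. By Bernstein's theorem, a positive $q\in\Q[x]$ is a nonnegative rational combination of the products $x^i\bx^j$ (see~\cite{pr}). Hence, for $v\in\cV$, $v\ge0$ implies $qv\ge0$. Applying this to $q-c$ for small $c>0$ shows that $v>0$ implies $qv>0$. So $qv$ always has the same sign as $v$.

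For $v\in\cW$, clearing denominators gives a positive polynomial $q$ with $qv\in\cV$. Define the sign of $v$ to be that of $qv$. Two choices $q,q'$ agree, as both give the sign of $qq'v$. The stated properties carry over by taking a common $q$. A positive element of $\cR$ is a quotient of positive polynomials, so it preserves signs. Apply this to $\varphi-c_1$ and $c_2-\varphi$.
\end{proof}

From now on, inequalities between elements of $\cW$ refer to this ordering, and inequalities between vectors indexed by states hold state by state.

\begin{lemma}\label{lem:star}
Every MDP has a policy $\pi^\star$ such that $V^{\pi^\star}_s\ge Q^\sigma(s,a)$ for all policies $\sigma$ and all pairs $(s,a)$. In particular $V^{\pi^\star}\ge V^\sigma$ for every policy $\sigma$.
\end{lemma}
\begin{proof}
Call a policy $\tau$ \emph{dominated} if $Q^\sigma(s,a)>V^\tau_s$ for some $\sigma,s,a$. In that case Lemma~\ref{lem:order}(a) gives $h$ with $h+x(Q^\sigma(s,a)-V^\tau_s)\succ h$. Double all rewards of the MDP, and for each dominated $\tau$ add an observer of the corresponding $s$ with stream $h-xV^\tau_s+xF/2$. From this observer $\tau$ produces $h$. The plan that takes $a$ at time $1$ and then follows $\sigma$ does strictly better. So an optimal policy of the enlarged MDP restricts to a policy that is not dominated.
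\end{proof}

Fix the input MDP $M$ and such a policy $\pi^\star$. The \emph{gap} of a policy $\pi$ is the stream
\[
G(\pi)=\max_{s\in S}\bigl(V^{\pi^\star}_s-V^\pi_s\bigr)\ \ge\ 0 .
\]
The policy $\pi^\star$ and the gaps are used only in the analysis.

\subsection{Probing the ordering}

The definition of $\ge$ quantifies over all $h$, so the oracle does not decide it. We use a weaker test that depends on the current policy $\pi$.

\begin{definition}
A stream $v$ is \emph{loud} (for $\pi$) if $Q^\pi_e+xv\succ Q^\pi_e$ for some pair $e$ of $M$.
\end{definition}

Loudness is decided with one comparison per pair. Lemma~\ref{lem:order}(a) and the definition of $\ge$ give
\begin{equation}\label{eq:loud}
v\text{ loud}\ \Longrightarrow\ v>0,\qquad\qquad v\text{ loud and }w\ge v\ \Longrightarrow\ w\text{ loud}.
\end{equation}
Thus a stream that is not loud is smaller than every loud stream. We build three routines from this test.

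\medskip\noindent
\textbf{Scan.} Given a list of streams, start with $u=0$. For each $v$ in the list, replace $u$ by $v$ if $v-u$ is loud. Return $u$. By~\eqref{eq:loud}, $u$ only increases, and the result is either the zero stream or a loud member of the list. Also,
\begin{equation}\label{eq:scan}
v<u+g\qquad\text{for every $v$ in the list and every loud $g$.}
\end{equation}

\noindent
\textbf{Ratio.} The routine $\textsc{Ratio}(v,u,l,l',\delta)$ takes integers $l<l'$ and a precision $\delta$ with $1/\delta$ a positive integer. Its precondition is that $u$ is loud and $v\le l'u$. By bisection it finds the least $c\in\delta\Z\cap[l,l']$ for which $(v-cu)/\delta$ is not loud. By~\eqref{eq:loud} the answers are monotone in $c$, and $c=l'$ qualifies. We have $(v-cu)/\delta<u$, and if $c>l$ then $v>(c-\delta)u$. Therefore
\begin{equation}\label{eq:ratio}
v\le(c+\delta)u\ \text{ always},\qquad |v-cu|\le\delta u\ \text{ if }v\ge lu,\qquad c=l\ \text{ if }v<lu .
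\end{equation}
The bisection makes $O(1+\log((l'-l)/\delta))$ tests and returns a point of the grid, even if the precondition fails.

\medskip\noindent
\textbf{Copy.} The third routine replaces streams by integers. It uses the following result~\cite[Proposition~1.39]{lll}. Given rationals $\alpha_1,\dots,\alpha_m$ and $0<\varepsilon<1$, one can find in polynomial time integers $\ell,z_1,\dots,z_m$ with $1\le\ell\le2^{m^2}\varepsilon^{-m}$ and $|\ell\alpha_j-z_j|\le\varepsilon$ for all $j$.

\begin{lemma}\label{lem:copy}
Given streams $w=(w_1,\dots,w_m)$ and a positive integer $N$ in binary, a routine $\textsc{Copy}(w,N)$ computes in polynomial time a vector $\tilde w\in\Z^m$ with the following property. For every $c\in\Z^m$ with $\|c\|_1\le N$ and every loud $g$,
\[
c\cdot\tilde w\le0\quad\Longrightarrow\quad c\cdot w\le g .
\]
It tests only rational combinations of the $w_j$.
\end{lemma}
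\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. Apply \textsc{Scan} to the streams $\pm Nw_j$. If it returns zero, then $N|w_j|<g$ for all $j$ by~\eqref{eq:scan}, and we return $\tilde w=0$.

Otherwise it returns a loud stream $Nu$, where $u=\pm w_i$ for some $i$. Taking $Nu$ as the loud stream in~\eqref{eq:scan} gives $|w_j|<2u$ for all $j$. Put $\varepsilon=1/(4N)$, $K=2^{m^2}\varepsilon^{-m}$ and $\delta=\varepsilon/K$. For $j\ne i$ let $\alpha_j=\textsc{Ratio}(Nw_j,Nu,-2,2,\delta)$, and let $\alpha_i=\pm1$ be such that $w_i=\alpha_iu$. Find $\ell$ and $z$ as above, and define
\[
w'_j=\ell w_j-z_ju .
\]
Then $|w'_j|\le(\ell\delta+\varepsilon)u\le u/(2N)$. Since $\ell\alpha_i$ is an integer, $z_i=\ell\alpha_i$, and $w'_i$ is the zero stream. Apply the routine to the other $m-1$ streams $w'_j$ to obtain $\tilde w'$, and set $\tilde w'_i=0$. Return
\[
\tilde w=(N\|\tilde w'\|_\infty+1)\,z+\tilde w' .
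\]
Suppose $c\cdot\tilde w\le0$. Then $c\cdot z\le0$, and we have $\ell\,c\cdot w=(c\cdot z)u+c\cdot w'$. If $c\cdot z\le-1$, this is at most $-u/2$. If $c\cdot z=0$, then $c\cdot\tilde w'\le0$, so $\ell\,c\cdot w\le g$ by induction. In both cases $c\cdot w\le g$.

There are at most $m$ levels. Each adds $O(\log K)$ bits to the coefficients expressing the streams in terms of $w$, and to the output.
\end{proof}

\section{Efficient Planning with Positional Criteria}\label{sec:algo}

We treat first the case in which the gap of the current policy is not loud, then the case in which it is. We then bound the number of rounds.

\subsection{When the gap is not loud}

Let $\pi^+$ be a \emph{greedy} policy for $\pi$: the action $\pi^+(s)$ maximises $Q^\pi(s,\cdot)$ under $\succeq$, and equals $\pi(s)$ whenever $\pi(s)$ is a maximiser. It is found directly with the oracle.

\begin{lemma}\label{lem:finish}
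If $G(\pi)$ is not loud for $\pi$, then $\pi^+$ is optimal.
\end{lemma}
\begin{proof}
For any policy $\sigma$ and pair $e$, we have $Q^\sigma_e=Q^\pi_e+xP_e(V^\sigma-V^\pi)$ and $P_e(V^\sigma-V^\pi)\le G(\pi)$. Hence $Q^\sigma_e\preceq Q^\pi_e+xG(\pi)\preceq Q^\pi_e$. It follows that
\begin{equation}\label{eq:finish}
V^\sigma_s\ \preceq\ Q^\pi(s,\sigma(s))\ \preceq\ Q^\pi(s,\pi^+(s))\qquad\text{for all policies $\sigma$ and states $s$.}
\end{equation}
Restrict each state $s$ to the actions $\pi(s)$ and $\pi^+(s)$, and let $\tau$ be an optimal policy of this smaller MDP. Comparing it with the plan that uses $\pi^+$ once and then $\pi$ gives $V^\tau_s\succeq Q^\pi(s,\pi^+(s))$ for all $s$. By~\eqref{eq:finish} with $\sigma=\tau$, the action $\tau(s)$ is then a maximiser of $Q^\pi(s,\cdot)$. The tie-breaking rule forces $\tau=\pi^+$.

Therefore $V^{\pi^+}_s\succeq Q^\pi(s,\pi^+(s))\succeq V^\sigma_s$ for all $s$ and all policies $\sigma$. Take $\sigma$ to be an optimal policy of $M$.
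\end{proof}

\subsection{When the gap is loud}

For a policy $\sigma$ with $P=P^\sigma$, write
\[
(I-xP)^{-1}=P^*/\bx+H(x),
\]
where $P^*$ is the limiting matrix of $P$ and $H$ has entries in $\cR$. We use standard facts about $P^*$~\cite[Appendix~A]{puterman}. It is stochastic, $P^*P=P^*$, and its columns at transient states vanish. Its row at a recurrent state is the stationary distribution of that state's class. The displayed equation then gives $H(x)\one=0$ and $H(1)(I-P)=I-P^*$.

\begin{lemma}\label{lem:size}
Let $\beta$ be the product of the denominators in the input. One can compute an integer $\Lambda=2^{O(L^2)}$, with $\Lambda\ge(n+2)!\,\beta^{n+1}$, such that the following hold for every policy $\sigma$.
\begin{enumerate}
\item[(a)] Every nonzero entry of $P^*$ exceeds $1/\Lambda$.
\item[(b)] On $[0,1]$, every entry of $H$ and of its derivative has absolute value less than $\Lambda/n$.
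\item[(c)] Each $V^\sigma_s$ equals $p/(\bx q)$ for some $p\in\Z[x]^d$ and $q\in\Z[x]$ of degree less than $n$, with coefficients of absolute value at most $\Lambda$, and with $1/\Lambda<q<\Lambda$ on $[0,1]$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:size}.
\end{proof}

Note that $\Lambda\ge\max\{6,2n\}$. We fix the following numbers, all of polynomial bit-size:
\[
\nu=d(2n-1),\qquad \Gamma=(\nu+2)!\,\Lambda^{3\nu+4},\qquad W=3\Lambda^2,\qquad \eta=\frac1{384\Lambda^5\Gamma},\qquad \delta=\eta^2 .
\]

Let $\pi$ be the current policy. For each pair $e=(s,a)$ define the streams
\[
\Delta_e=Q^\pi_e-V^\pi_s,\qquad B_e=R_e/\bx-P_eV^\pi .
\]
They satisfy $\Delta_e=\bx B_e+P_eV^\pi-V^\pi_s$. Informally, $\Delta_e$ measures the benefit of using $e$ once, and averages of $B_e$ measure the benefit of remaining in a recurrent class forever.

Individual $B_e$ may be far larger than the gap, so we adjust them by a potential. Let $\tilde B=\textsc{Copy}(B,\Lambda)$ and consider the linear program
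\begin{equation}\label{eq:lp}
\max\ \sum_ez_e\tilde B_e\quad\text{subject to}\quad z\ge0,\quad\sum_ez_e=1,\quad\sum_az_{(t,a)}=\sum_ez_eP_e(t)\ \ (t\in S).
\end{equation}
It is feasible and bounded. Delete redundant balance equations, and let $F$ be the remaining matrix of equality constraints. A basis $\cB$ that is both primal and dual feasible can be found in polynomial time~\cite{megiddo}. We apply the formula for its dual solution to the \emph{streams} $B$, and define
\begin{equation}\label{eq:C}
(\lambda,y)=B_{\cB}F_{\cB}^{-1},\qquad C_e=B_e+P_ey-y_s\quad\text{for }e=(s,a).
\end{equation}
Here $\lambda$ corresponds to the constraint $\sum_ez_e=1$, and $y_t=0$ if the equation for $t$ was deleted.

For a policy $\sigma$, put $D^\sigma=V^\sigma-V^\pi$. Then $(I-xP)D^\sigma=\Delta_\sigma$. Since $P^*(P-I)=0$, we have $P^*\Delta_\sigma=\bx P^*B_\sigma$ and $P^*B_\sigma=P^*C_\sigma$. This gives three identities between rational functions:
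\begin{equation}\label{eq:id}
P^*\Delta_\sigma=\bx P^*C_\sigma,\qquad P^*D^\sigma=P^*C_\sigma,\qquad D^\sigma=P^*C_\sigma+H(x)\Delta_\sigma .
\end{equation}
Algorithm~\ref{alg:improve} measures $\Delta$, $C$ and the effect of $\bx$ against a common unit $u$, and builds a discounted MDP from the measurements.

\begin{algorithm}[t]
\caption{One round}\label{alg:improve}
\begin{algorithmic}[1]
\Procedure{Improve}{$\pi$}
\State Compute $\Delta$ and $B$, solve~\eqref{eq:lp}, and form $C$ by~\eqref{eq:C}
\State $u\gets2\cdot\textsc{Scan}(\text{all streams }4\Lambda^2\Delta_e\text{ and }4\Lambda^2C_e)$
\State $\theta\gets\textsc{Ratio}(\bx u,u,0,1,\delta)$, \quad $\theta'\gets\max\{\theta,\eta\}$, \quad $\gamma\gets1-\theta'$
\For{each pair $e$}
\State $\rho_e\gets\textsc{Ratio}(\Delta_e,u,-2,1,\delta)$, \quad $\kappa_e\gets\textsc{Ratio}(C_e,u,-W,1,\delta)$
\State $r_e\gets\rho_e+(\theta'-\theta)\kappa_e$
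\EndFor
\State Let $M'$ have the pairs with $\rho_e>-2$ and those used by $\pi$, with transitions as in $M$
\State \textbf{return} an optimal policy of $M'$ for the scalar rewards $r$ and discount factor $\gamma$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:unit}
Suppose $G=G(\pi)$ is loud for $\pi$. Then $\Delta_e\le G$ and $C_e\le2G$ for all $e$, and
\[
2G\le u\le16\Lambda^2G .
\]
\end{lemma}
\begin{proof}
The bound on $\Delta_e$ is immediate from Lemma~\ref{lem:star}.

We have $C_e-\lambda=B_e-B_{\cB}F_{\cB}^{-1}F_e$. By Cramer's rule, multiplying by the positive integer $|\det(\beta F_{\cB})|$ turns this into an integer combination of the streams $B$, with $\ell_1$-norm at most $(n+2)!\,\beta^{n+1}\le\Lambda$. The same combination of $\tilde B$ is nonpositive by dual feasibility. Lemma~\ref{lem:copy} therefore gives $C_e-\lambda\le G$.

Next, $\lambda=\sum_ez_eB_e$, where $z$ is the vertex given by $\cB$. The states in the support of $z$ are closed under the pairs in its support. So some policy $\sigma$ has a recurrent class that uses only such pairs. The stationary distribution of that class is feasible for~\eqref{eq:lp} and is supported within the support of the vertex $z$, so it equals $z$. For a state $t$ in the class,~\eqref{eq:id} gives $\lambda=(P^*B_\sigma)_t=(P^*D^\sigma)_t\le G$. Thus $C_e\le2G$, and hence $u\le16\Lambda^2G$.

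By~\eqref{eq:scan}, all $\Delta_e$ and $C_e$ are at most $\omega=(u/2+G)/(4\Lambda^2)$. Now take $\sigma=\pi^\star$ and $D=D^{\pi^\star}\ge0$. Since $(I-P)D=\Delta_\sigma-\bx PD\le\omega\one$, the vector $f=\omega\one-(I-P)D$ satisfies $f\ge0$ and $P^*f=\omega\one$.

The matrix $H(1)+\Lambda^2P^*$ is nonnegative. Where $P^*_{st}>0$, this follows from Lemma~\ref{lem:size}(a,b). Where $P^*_{st}=0$, the function $H_{st}$ is an entry of $(I-xP)^{-1}$, which is nonnegative on $[0,1)$. Consequently
\[
D=P^*D+H(1)(I-P)D=P^*C_\sigma-H(1)f\le\omega\one+\Lambda^2P^*f\le2\Lambda^2\omega\one .
\]
So $G\le(u/2+G)/2$, which is $2G\le u$.
\end{proof}

\begin{lemma}\label{lem:contract}
If $G(\pi)$ is loud for $\pi$ and $\pi'=\textsc{Improve}(\pi)$, then $G(\pi')\le G(\pi)/\Gamma$.
\end{lemma}
\begin{proof}
Write $G=G(\pi)$. By Lemma~\ref{lem:unit}, $u$ is loud and $\Delta_e,C_e\le u$. Also $0\le\bx u\le u$. So every call to \textsc{Ratio} in Algorithm~\ref{alg:improve} meets its precondition. Pairs used by $\pi$ have $\Delta_e=0$. Hence~\eqref{eq:ratio} gives, for every pair $e$ of $M'$,
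\begin{equation}\label{eq:approx}
|\bx u-\theta u|\le\delta u,\qquad|\Delta_e-\rho_eu|\le\delta u,\qquad C_e\le(\kappa_e+\delta)u .
\end{equation}
Moreover, $|C_e-\kappa_eu|\le\delta u$ if $C_e\ge-Wu$, and $\kappa_e=-W$ otherwise.

Call a policy $\sigma$ of $M'$ \emph{tame} if $C_{(t,\sigma(t))}\ge-Wu$ at each of its recurrent states $t$. Let $U^\sigma\in\Q^S$ be its discounted value in $M'$, and put
\[
Y^\sigma=P^*\kappa_\sigma+H(\gamma)\rho_\sigma,\qquad\xi=2\Lambda W\eta=6\Lambda^3\eta\le1 .
\]

\emph{Step 1: $U^\sigma\le Y^\sigma+\xi\one$ for every policy $\sigma$ of $M'$, and $U^\sigma\ge Y^\sigma-\xi\one$ if $\sigma$ is tame.}
From $U^\sigma=P^*r_\sigma/\theta'+H(\gamma)r_\sigma$ we obtain
\begin{equation}\label{eq:UY}
U^\sigma-Y^\sigma=\frac{P^*\rho_\sigma-\theta P^*\kappa_\sigma}{\theta'}+(\theta'-\theta)H(\gamma)\kappa_\sigma .
\end{equation}
The entries of the last term are at most $\eta\Lambda W$ in absolute value. Fix a state $s$ and let $k=(P^*\kappa_\sigma)_s$, so that $|k|\le W$. By~\eqref{eq:id} and~\eqref{eq:approx},
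\[
(P^*\rho_\sigma)_s\,u\ \le\ \bx(P^*C_\sigma)_s+\delta u\ \le\ (k+\delta)\bx u+\delta u\ \le\ \bigl(\theta k+(W+2)\delta\bigr)u .
\]
As $u>0$, this gives $(P^*\rho_\sigma)_s-\theta k\le2W\delta$. If $\sigma$ is tame, then also $(P^*C_\sigma)_s\ge(k-\delta)u$, because $P^*$ puts weight only on recurrent states. The same calculation then gives $(P^*\rho_\sigma)_s-\theta k\ge-2W\delta$. Since $2W\delta/\theta'\le2W\eta$ and $2W\eta+\eta\Lambda W\le\xi$, the claim follows from~\eqref{eq:UY}.

\emph{Step 2: if $\sigma$ is tame, then $|D^\sigma_s-U^\sigma_su|\le2\xi u$ for every $s$.}
By~\eqref{eq:id},
\[
D^\sigma-Y^\sigma u=P^*(C_\sigma-\kappa_\sigma u)+H(x)(\Delta_\sigma-\rho_\sigma u)+\frac{H(x)-H(\gamma)}{x-\gamma}\,\rho_\sigma\,(x-\gamma)u .
\]
The entries of the difference quotient lie in $\cR$. By the mean value theorem they are less than $\Lambda/n$ in absolute value on $[0,1]$. Also $|\rho_e|\le2$ and $|(x-\gamma)u|=|\theta'u-\bx u|\le(\eta+\delta)u$. By Lemma~\ref{lem:mult}, the entries of the three terms are bounded in absolute value by $\delta u$, $\Lambda\delta u$ and $2\Lambda(\eta+\delta)u$. Their sum is at most $6\Lambda\eta u\le\xi u$. Now apply Step~1.

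\emph{Step 3: $\pi^\star$ is a tame policy of $M'$.}
Take $\sigma=\pi^\star$, so that $0\le D^\sigma\le G\one$. Then $\Delta_\sigma=D^\sigma-xPD^\sigma\ge-G\one\ge-(u/2)\one$. Thus $\rho_e\ge-1/2-\delta>-2$ for each pair $e$ used by $\pi^\star$. At a recurrent state $t$,
\[
0\le(P^*D^\sigma)_t=(P^*C_\sigma)_t\le P^*_{tt}\,C_{(t,\sigma(t))}+u .
\]
As $P^*_{tt}>1/\Lambda$, we get $C_{(t,\sigma(t))}\ge-\Lambda u\ge-Wu$.

\emph{Step 4: $\pi'$ is tame.}
By Steps 2 and 3 and the optimality of $\pi'$ in $M'$, we have $U^{\pi'}\ge U^{\pi^\star}\ge-2\xi\one$. If $\pi'$ were not tame, then $\kappa_{(t,\pi'(t))}=-W$ at one of its recurrent states $t$. Step~1 would then give the contradiction
\[
U^{\pi'}_t\le Y^{\pi'}_t+\xi\le-W/\Lambda+1+2\Lambda+\xi=1-\Lambda+\xi<-2\xi .
\]

Finally, apply Step~2 to both $\pi^\star$ and $\pi'$. For every state $s$,
\[
V^{\pi^\star}_s-V^{\pi'}_s\le\bigl(U^{\pi^\star}_s-U^{\pi'}_s+4\xi\bigr)u\le4\xi u\le384\Lambda^5\eta\,G=G/\Gamma .\qedhere
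\]
\end{proof}

\subsection{Number of rounds}

The full procedure is Algorithm~\ref{alg:main}. It never needs to know which of the two cases it is in.

\begin{algorithm}[t]
\caption{Planning by comparisons}\label{alg:main}
\begin{algorithmic}[1]
\State Choose any policy $\pi_0$
\For{$i=1$ to $\nu$}
\State $\pi_i\gets\textsc{Improve}(\pi_{i-1})$
\EndFor
\State $\tau\gets\pi_0$
\For{$i=0$ to $\nu$}
\If{$V^{\pi_i^+}_s\succeq V^\tau_s$ for all $s\in S$}
\State $\tau\gets\pi_i^+$
\EndIf
\EndFor
\State \textbf{return} $\tau$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:rounds}
For some $i\in\{0,\dots,\nu\}$, the gap $G_i=G(\pi_i)$ is not loud for $\pi_i$.
\end{lemma}
\begin{proof}
Suppose otherwise. Then every $G_i>0$, and $G_{i+1}\le G_i/\Gamma$ by Lemma~\ref{lem:contract}. Each $G_i$ is a difference of two streams of policies. By Lemma~\ref{lem:size}(c), we can write $G_i=g_i/(\bx q_i)$ with $\Lambda^{-2}<q_i<\Lambda^2$ on $[0,1]$. Here $g_i\in\Z[x]^d$ has degree at most $2n-2$ and coefficients of absolute value at most $2n\Lambda^2\le\Lambda^3$. Lemma~\ref{lem:mult} gives
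\[
\Lambda^{-2}G_i\le g_i/\bx\le\Lambda^2G_i .
\]
The $\nu+1$ vectors $g_i$ lie in a space of dimension $\nu$ over $\Q$. By Cramer's rule, there is a nontrivial relation $\sum_ic_ig_i=0$ with integers $|c_i|\le\nu!\,\Lambda^{3\nu}$. Let $i$ be the first index with $c_i\ne0$. Then
\[
\Lambda^{-2}G_i\ \le\ |c_i|\,g_i/\bx\ \le\ \sum_{j>i}|c_j|\,g_j/\bx\ \le\ \frac{\nu\cdot\nu!\,\Lambda^{3\nu+2}}{\Gamma}\,G_i\ \le\ \tfrac12\Lambda^{-2}G_i .
\]
This contradicts $G_i>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:finish} and~\ref{lem:rounds}, some $\pi_i^+$ is optimal. The last loop of Algorithm~\ref{alg:main} accepts it, and any policy accepted afterwards is optimal by transitivity.

Consider the cost of a round, whether or not the gap is loud. It makes one call to \textsc{Copy}, one further call to \textsc{Scan}, and polynomially many further calls to \textsc{Ratio}, all with parameters of polynomial bit-size. It solves~\eqref{eq:lp}, and it solves $M'$ by linear programming, which is possible since $\gamma\le1-\eta<1$. Only a policy is passed to the next round, so bit-sizes do not accumulate.

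It remains to describe the chains given to the oracle. Every stream tested for loudness is a rational combination of the streams $\Delta_e$, $B_e$, $\bx\Delta_e$ and $\bx B_e$, with coefficients of polynomial bit-size. So in each resulting query, the expected reward at time $t\ge3$ has the form $c_0+c\,(P^\pi)^{t-3}R_\pi$, for some $c_0\in\Q^d$ and some row vector $c\in\Q^S$. Such a stream is produced by a path of three states followed by two copies of the chain of $\pi$, with rewards $c_0\pm\|c\|_1R_\pi$. The path enters state $s$ with probability $|c_s|/\|c\|_1$, in the copy given by the sign of $c_s$. If $c=0$, it enters any state. All other queries concern streams $V^\sigma_s$ and $Q^\sigma_e$ of policies $\sigma$, which need at most $n+1$ states.
\end{proof}

\section{Summary and Discussion}\label{sec:summary}

We have shown that a criterion on sequences of expected rewards can be optimised in polynomial time from comparisons, provided that every finite MDP has a stationary policy that is optimal from all states. To obtain an efficient planner for a new criterion of this kind, it is therefore enough to prove that such policies exist and to compare two Markov chains efficiently. Theorem~\ref{thm:limits} shows where this principle stops.

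The result has limitations. The model must be known and the oracle must be exact. The queries involve artificial chains with large rewards, and not just policies of the given MDP. The running time is a polynomial of high degree, and we have not implemented the algorithm. Unlike the bounds of~\cite{mk}, ours depends on the bit-size of the input.

Two questions seem natural. The first is whether the numbers of comparisons and arithmetic operations can be made independent of bit-size, as the number of rounds already is. The second concerns criteria that depend on the law of the rewards. The hard criterion in Theorem~\ref{thm:limits}(b) treats chance as an adversary, and it would be useful to know whether hardness persists for expected utilities.

\appendix

\section{Bounds on the Rational Functions}\label{app:size}

\begin{proof}[Proof of Lemma~\ref{lem:size}]
Note that $n\le L$ and $\beta\le2^L$. Let $j\ge1$ be the multiplicity of the eigenvalue $1$ of $P$, and put
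\[
q(x)=\beta^n\det(I-xP)/\bx^{\,j}=\beta^n\prod_{\zeta\ne1}(1-x\zeta),
\]
where $\zeta$ runs over the other eigenvalues, with multiplicity. Exact division by $\bx$ replaces coefficients by their partial sums. So $q$ is an integer polynomial of degree less than $n$. It has no zero in $[0,1]$ and $q(0)>0$, so $q(1)\ge1$.

For $x\in[0,1]$ and $|\zeta|\le1$ we have $|1-\zeta|\le|1-x\zeta|+(1-x)\le2|1-x\zeta|$. Hence
\[
2^{-n}\le q(x)\le(2\beta)^n\qquad\text{on }[0,1].
\]
The matrix $\bx(I-xP)^{-1}$ is stochastic for $x\in[0,1)$, so it has no pole at $1$. Therefore
\[
J(x)=q(x)\,\bx\,(I-xP)^{-1}=\beta^n\operatorname{adj}(I-xP)/\bx^{\,j-1}
\]
is a matrix of integer polynomials of degree less than $n$. Before the divisions by $\bx$, the absolute values of the coefficients of each determinant sum to at most $n!\,(2\beta)^n$. Each division multiplies this sum by at most $n$. So the coefficients of $q$ and $J$ are $2^{O(L^2)}$. Finally,
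\[
P^*=\frac{J(1)}{q(1)},\qquad H(x)=\frac{\bigl(q(1)J(x)-q(x)J(1)\bigr)/\bx}{q(1)\,q(x)},\qquad V^\sigma=\frac{J(x)\,\beta R_\sigma}{\bx\,\beta q(x)} .
\]
The numerator of $H$ is a matrix of integer polynomials with coefficients $2^{O(L^2)}$. Together with the bounds on $q$, these formulas give (a), (b) and (c) with $\Lambda=2^{cL^2}$, for a sufficiently large absolute integer constant $c$.
\end{proof}

\section{Lower Bounds for Larger Classes of Criteria}\label{app:limits}

\begin{proof}[Proof of Theorem~\ref{thm:limits}(a)]
For $z\in\{-1,1\}^d$, rank streams $f$ by
\[
\Phi_z(f)=\max\Bigl\{\|v\|_\infty,\ \frac{z\cdot v}{d-1/2}\Bigr\},\qquad\text{where }v=f(1/2).
\]
Fix an MDP and a start state. Every linear function of $v$ is a discounted objective, and so is maximised by a policy. Hence the vector $v$ of any plan lies in the convex hull of those of the policies. Since $\Phi_z$ is convex in $v$, some policy is optimal from the given state. Thus every $\Phi_z$ satisfies the promise.

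Consider an MDP whose start state earns $0$ and moves uniformly to one of the states $1,\dots,d$. State $i$ has two actions, with rewards $\pm2d$ times the $i$-th unit vector. Both lead to an absorbing state with reward $0$. The policies correspond to the vectors $v\in\{-1,1\}^d$. Under $\Phi_z$, the policy with $v=z$ has value greater than $1$, and all others have value $1$.

Answer every comparison according to $\|f(1/2)\|_\infty$. If $\Phi_z(f)\ne\|v\|_\infty$, then $z\cdot v>(d-1/2)\|v\|_\infty$, which forces $z_iv_i>0$ for all $i$. So each answer is inconsistent with at most two values of $z$. After fewer than $2^{d-1}$ comparisons at least two values remain, and they have different unique optimal policies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limits}(b)]
Call a sequence of reward vectors \emph{winning} if some coordinate is positive infinitely often and negative only finitely often. This is a Rabin condition with $d$ pairs. Give a chain the value $1$ if every infinite path from its start state, along transitions of positive probability, has a winning reward sequence. Give it the value $0$ otherwise. By K\"onig's lemma, the reward sequences of these paths are those whose finite prefixes all have positive probability. So the value depends only on the law of the rewards. It can be computed in polynomial time~\cite{el}.

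An MDP under this criterion is a Rabin game in which an opponent resolves the random transitions. The Rabin player has a single memoryless strategy that wins from every state of the winning region~\cite{zielonka}. Hence the criterion is positional.

Conversely, every Rabin game on a finite graph arises in this way. Let each vertex of the opponent move uniformly to its successors. For the $j$-th Rabin pair, set coordinate $j$ of the reward to $-1$ on the set to be visited finitely often, to $1$ on the remaining vertices of the set to be visited infinitely often, and to $0$ elsewhere. A polynomial-time algorithm for optimal policies, run with the polynomial-time oracle above and followed by an evaluation of its output, would decide the winner of the game. That problem is NP-complete~\cite{ej}.
\end{proof}

\end{document}
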